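# Unavoidable Zigzagging in Surrogate Subgradient Methods for Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate subgradient method of Zhao, Luh, and Wang is valued for directions that change smoothly when there are many subproblems. This paper determines how far the smoothing can go. Zigzagging is measured by the sum of the angles between successive steps until the dual error is at most $\epsilon$. The coupling constraints are equalities, their number is unrestricted, and the optimal dual value is known. Let $\kappa=GR/\epsilon$, where $G/I$ bounds the contribution of each of the $I$ subproblems to a subgradient and $R$ bounds the initial distance to an optimum. When one subproblem solution changes per iteration, the least worst-case zigzagging has order $\kappa^2/\sqrt I+\kappa$, against $\kappa^2$ for the subgradient method. Among deterministic black-box methods that never move away from any optimal multiplier, the least order is $\kappa$, and randomization saves at most a factor of order $\sqrt{\ln\kappa}$. Among all black-box methods, deterministic or randomized, the least order is $\kappa^{2/3}$. The upper bounds concern angles, not computational effort.

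**Key Words.** Lagrangian relaxation, surrogate subgradient, zigzagging, total curvature, lower bounds.

## 1. Introduction

Lagrangian relaxation replaces a separable integer program by small subproblems that are coordinated through multipliers. The dual function is concave and polyhedral, and the subgradient method tends to cross its ridges back and forth. Reducing this zigzagging is the purpose of the modified gradient method of Camerini, Fratta, and Maffioli (Ref. 1) and of many later methods.

The surrogate subgradient method of Zhao, Luh, and Wang (Ref. 2), which extends the interleaved method (Ref. 3), updates the multipliers after improving the solution of as little as one subproblem. It is proved in Ref. 2 that every step brings the multipliers closer to the optimum. It is also argued there that, with many subproblems, successive directions are similar and zigzagging can be avoided. Later work treated projection (Ref. 4) and removed the need for the optimal dual value (Refs. 5–7). Reduced zigzagging remains a principal reason given for using the method (Ref. 8), but it is supported by experiments and by a comparison of two successive directions. Many small turns can add up to a large one.

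In this paper, the angles are added over the whole trajectory. This sum, the total turning, is the total curvature of the polygon of multipliers (Ref. 9). Classical lower bounds count subgradient evaluations (Ref. 10) and do not bound it, since a nearly straight path can contain any number of evaluations. The closest studies of trajectories appear to be those on the length of gradient descent paths (Ref. 11) and on the total curvature of the central path (Ref. 12). They concern particular curves, whereas the bounds below concern the best trajectory that a class of methods can produce.

The results are listed in Table 1, for the model of Section 2. After preliminaries in Section 3, it is shown in Section 4 that changing one of $I$ subproblem solutions at a time can reduce the worst-case turning by a factor of order $\sqrt I$, and no more. The gain stops at $I\approx\kappa^2$. Section 5 explains why: the step-by-step approach to the optimum proved in Ref. 2 itself forces turning of order $\kappa$ on deterministic methods. The same section gives lower bounds for randomized methods. A method that gives up the step-by-step property and attains the optimal order $\kappa^{2/3}$ is developed in Section 6.

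**Table 1.** Worst-case total turning for large $\kappa$, up to absolute constants.

| Class | Lower bound | Upper bound |
|---|---|---|
| Subgradient method, Polyak stepsize | $\kappa^2$ | $\kappa^2$ |
| Best surrogate run changing one subproblem at a time | $\kappa^2/\sqrt I+\kappa$ | $\kappa^2/\sqrt I+\kappa$ |
| Best deterministic monotone or conic method | $\kappa$ | $\kappa$ |
| Best randomized monotone method | $\kappa/\sqrt{\ln\kappa}$ | $\kappa$ |
| Best method, deterministic or randomized | $\kappa^{2/3}$ | $\kappa^{2/3}$ |

## 2. Problem Description and Formulation

**2.1. Integer Programming Problem.** Consider

$$\min\ \sum_{i=1}^I J_i(x_i),\qquad \text{s.t.}\quad g(x)\equiv\sum_{i=1}^I g_i(x_i)=0,\quad x_i\in X_i,$$

where the $X_i$ are finite sets of integer vectors and $g_i(x_i)=a_ix_i-b_i\in\mathbb R^m$. The multipliers are unrestricted in sign, so no projection is needed. The surrogate dual and the dual are

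$$\tilde L(\lambda,x)=\sum_iJ_i(x_i)+\lambda^Tg(x),\qquad L(\lambda)=\min_x\tilde L(\lambda,x).$$

An *instance* is such a problem with $\|g_i(x_i)\|\le G/I$ for all $i$ and $x_i$, in which $L$ attains its maximum $L^*$ within distance $R$ of the starting point $\lambda^0$. After a translation and a change of units, which preserve angles,

$$G=R=1,\qquad\lambda^0=0,\qquad\epsilon=1/\kappa.$$

The dual error $f=L^*-L$ is then convex and 1-Lipschitz. The letters $c$ and $C$ denote positive absolute constants.

Instances will often be specified by a finite maximum

$$f(\lambda)=\max\{0,\ \max_j(h_j-n_j^T\lambda)\},\qquad\|n_j\|\le1,\tag{1}$$

that vanishes somewhere in the unit ball. For any $I$, this is the dual error of a 0–1 program with $I$ identical subproblems. Each subproblem selects one option. Option $j$ has $J_i=-h_j/I$ and $g_i=n_j/I$, and an idle option has $J_i=0$ and $g_i=0$. The program is feasible, and $L^*=0$. Ties are broken by a fixed order of the options.

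**2.2. Surrogate Subgradient Runs.** Write $e=L^*-\tilde L(\lambda,x)$ and $g=g(x)$. For every optimal $\lambda^*$, the inequality $\tilde L(\lambda^*,x)\ge L^*$ gives the two estimates underlying Ref. 2:

$$e\le g^T(\lambda^*-\lambda),\tag{2}$$

$$\|\lambda+sg-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-se,\qquad0\le s\le e/\|g\|^2.\tag{3}$$

A run of the surrogate subgradient method starts with $x^0$ optimal at $\lambda^0$ and sets

$$\lambda^{k+1}=\lambda^k+s^kg(x^k),\qquad0<s^k<e^k/\|g(x^k)\|^2.\tag{4}$$

Then either $x^{k+1}=x^k$ or

$$\tilde L(\lambda^{k+1},x^{k+1})<\tilde L(\lambda^{k+1},x^k).\tag{5}$$

It is a *single-exchange run* if $x^{k+1}$ and $x^k$ always differ in at most one subproblem. The interleaved method produces such runs, whatever the order of the subproblems.

**2.3. Methods and Total Turning.** A black-box method, or simply a *method*, knows $m,I,G,R,\epsilon,L^*$ and visits points $\lambda^0,\lambda^1,\ldots$. At each point, it receives an optimal solution of every subproblem, with the values of $J_i$ and $g_i$. It then chooses the next point, possibly at random. Every point at which subproblems are solved counts as visited, and the number of visits is unlimited.

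A method is *monotone* if, on every instance, no step increases the distance to any optimal $\lambda^*$. This is the property in Theorem 4.1 of Ref. 2, without strictness. A method is *conic* if every step is a nonnegative combination of vectors $g_i(x_i)$ received so far. The subgradient, surrogate subgradient, and modified surrogate subgradient methods are conic for all positive stepsizes, when their directions are built from received solutions.

Discard steps of length zero, and let $d^k$ be the unit direction from $\lambda^k$ to $\lambda^{k+1}$. The *total turning* is

$$T=\sum_{k=1}^{k^*-1}\angle(d^{k-1},d^k),$$

where $k^*$ is the first index with $f(\lambda^{k^*})\le\epsilon$. If there is none, $T=\infty$. Angles obey the triangle inequality. For nonzero $a,a'$ and a unit vector $v\perp a$,

$$\frac{|v^Ta'|}{\|a'\|}\le\angle(a,a')\le\frac{\pi\|a-a'\|}{\max(\|a\|,\|a'\|)}.\tag{6}$$

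## 3. Subgradient Directions and Total Turning

The subgradient method provides the point of comparison. The example is the standard one from Ref. 10, and the Polyak stepsize is $f(\lambda^k)/\|g(x^k)\|^2$ (Ref. 13).

**Proposition 3.1.** For $\kappa\ge10$ and every $I$, there is an instance on which the subgradient method has $T\ge c\kappa^2$ for all positive stepsizes. With the Polyak stepsize, $T\le\pi\kappa^2$ on every instance.

**Proof.** Take $f=\max\{0,\max_j(2\epsilon-\lambda_j)\}$ with $m=\lfloor\kappa^2/4\rfloor$. Every direction is a coordinate vector, and all $m$ must be used. Thus $T\ge(m-1)\pi/2$. By (3), each Polyak step with $f>\epsilon$ reduces the squared distance to $\lambda^*$ by more than $\epsilon^2$, so there are fewer than $\kappa^2$ steps. □

The next proposition relates turning to length and to the kinks of $f$ met along the way.

**Proposition 3.2.** Let $\lambda(t)$ be a polygon parametrized by arc length, whose turning angles sum to $T$.

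(a) Its length inside a ball of radius $r$ is at most $4r(1+T)$.

(b) The jumps in the slope of $f(\lambda(t))$ at interior points of its segments sum to at most $2+T$.

**Proof.** (a) Divide the segments greedily into consecutive groups with internal turning at most 1. There are at most $1+T$ groups. Within a group, the coordinate along the first direction grows at a rate of at least $\cos1>1/2$. Hence the group has length at most $4r$ inside the ball.

(b) Let $p^k$ be a subgradient of $f$ at the vertex $\lambda^k$. By convexity, the jumps inside segment $k$ total at most $(p^{k+1}-p^k)^Td^k$. Summation by parts bounds the sum by $2+\sum_k\|d^k-d^{k-1}\|\le2+T$. □

Monotonicity restricts the directions as follows.

**Proposition 3.3.**

(a) On an instance (1), every step of a monotone method lies in the cone generated by the $n_j$.

(b) Let $B$ have full column rank, with largest singular value at most three times the smallest. For each unit vector $d$ in the cone of its columns, there is $u$ in their span such that $u^Td=1$, $\|u\|\le3$, and $u^Td'\ge0$ for every $d'$ in the cone.

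**Proof.** (a) If $n_j^Tv\ge0$ for all $j$, then $\lambda^*+tv$ is optimal for all $t\ge0$. Letting $t\to\infty$ in the monotonicity condition gives $v^Td^k\ge0$. The Farkas lemma gives the claim.

(b) Write $d=B\alpha$ with $\alpha\ge0$, and take $u=B(B^TB)^{-1}\alpha/\|\alpha\|^2$. Then $B^Tu\ge0$ and $u^Td=1$. Moreover, $\|u\|\le1/(\sigma_{\min}\|\alpha\|)\le\sigma_{\max}/\sigma_{\min}\le3$. □

## 4. Zigzagging of the Surrogate Subgradient Method

The following bound holds however the subproblems, their approximate solutions, and the stepsizes are chosen, even with full knowledge of the instance.

**Theorem 4.1.** For $\kappa\ge10$ and every $I$, there is an instance on which every single-exchange run satisfies

$$T\ge c\,(\kappa^2/\sqrt I+\kappa).$$

**Proof.** Below, vectors $v$ with different subscripts are orthonormal, and every subproblem also has an idle option.

Suppose first that $I\le\kappa^2/64$, so that the first term dominates. Give subproblem $i$ the options $j=1,\ldots,n$, where $n=\lfloor\kappa^2/(16I)\rfloor$, with $J_i=-4\epsilon/I$ and $g_i=v_{ij}/I$. Then $L^*=0$ is attained at $4\epsilon\sum_{i,j}v_{ij}$, which has norm at most 1.

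If option $j$ of subproblem $i$ has never been used in a step, then $v_{ij}^T\lambda=0$, and this subproblem contributes at least $4\epsilon/I$ to $f$. Thus $f\le\epsilon$ requires at least $3I/4$ subproblems to have used all $n$ options. Since $\|g(x)\|\le1/\sqrt I$, each exchange turns the direction by at least $1/\sqrt I$, by (6). Therefore,

$$T\ge\tfrac34(n-1)\sqrt I\ge3\kappa^2/(128\sqrt I).$$

Suppose next that $I>\kappa^2/64$, so that $\kappa^2/\sqrt I<8\kappa$. Use the options

$$\begin{aligned}
&1:\quad J_i=-3\epsilon/I,&&g_i=(6\epsilon v_1+v_{i1}/2)/I,\\
&2:\quad J_i=-2\epsilon/I,&&g_i=(6\epsilon(v_2-v_1)+v_{i2}/2)/I.
\end{aligned}$$

Here $\|g_i\|\le1/I$, and $L^*=0$ is attained at $v_1/2+5v_2/6$, in the unit ball. Every direction satisfies $\|g(x)\|^2\le72\epsilon^2+1/(4I)\le88\epsilon^2$. By (6), each exchange turns it by at least $1/(20I\epsilon)$.

All subproblems start with option 1. Let $\bar g=g(2,\ldots,2)$. Since $f(\lambda)\ge2\epsilon-\bar g^T\lambda$, some step must have $\bar g^Tg(x)>0$. A subproblem contributes $-36\epsilon^2/I$ to this product under option 1, and at most $88\epsilon^2/I$ otherwise. More than $I/4$ exchanges must therefore precede that step, and $T\ge\kappa/80$. □

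The bound is attained by the rule below. Its Step 2 adapts the direction-shortening idea of the conjugate subgradient method of Wolfe (Ref. 14) to single exchanges. The rule solves all subproblems in order to decide which one to change.

Let $x'$ be optimal at the current $\lambda$, with $x'_i=x_i$ whenever $x_i$ is optimal. An *exchange* now replaces one $x_i$ by $x'_i\ne x_i$. It strictly increases $e$, by an amount called its gain. Put

$$D=e/\|g\|,\qquad D_0=\epsilon\sqrt I/6,\qquad h=\epsilon/(16I^2).$$

The rule stops on visiting a point with $f\le\epsilon$.

**Step 0. Initialize.** Take $x$ optimal at $\lambda^0$.

**Step 1. Refresh.** Keeping $\lambda$ fixed, make all available exchanges in order of decreasing gain. Then set $F=e=f(\lambda)$.

**Step 2. Descend.** Move a distance $h$ along $g$, or less if needed to keep $e\ge F/2$. If $e=F/2$, go to Step 1. Otherwise, if $g(x')^Tg<\|g\|^2/2$, make the exchange that minimizes $(g_i(x'_i)-g_i(x_i))^Tg$. Repeat Step 2.

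**Step 3. Jump.** After Step 0 and after every exchange, test whether $D\ge D_0$. If so, interrupt the current step, move along $g$ until $e=\epsilon/4$, and go to Step 1.

Throughout, $e\ge\epsilon/4$. By (3) and (2), the rule is monotone, $g\ne0$, and $D\le1$. A maximal series of repetitions of Step 2 is called a descent.

**Proposition 4.1.** Each exchange in a descent multiplies $\|g\|$ by at most $1-1/(4I)$. A descent is finite, and if it ends with $e=F/2$, then $f\le7F/8$.

**Proof.** A jump is followed by at least one exchange, and moves decrease $D$. Hence $D<D_0$ before each exchange of a descent, and $\|g\|>3/\sqrt I$ because $e>\epsilon/2$. The chosen exchange has inner product below $-\|g\|^2/(2I)$. The new direction $g^+$ thus satisfies

$$\|g^+\|^2\le\|g\|^2-\|g\|^2/I+4/I^2\le(1-1/(2I))\|g\|^2.$$

This proves the first claim. The decrease also exceeds $5/I^2$, so there are at most $I^2/5$ exchanges. Each full move reduces $e$ by $h\|g\|$, so the descent is finite.

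The quantity $2f-e$ starts at $F$ and decreases at exchanges. A move with stepsize $s$ reduces $e$ by $s\|g\|^2$. By convexity, it reduces $f$ by at least $s\,g(x')^Tg$, with $x'$ taken at the new point. Thus $2f-e$ can increase only in the last move or in a move followed by an exchange, and then by at most $3h$. At the end,

$$2f-F/2\le F+3h(I^2/5+1)\le5F/4.\qquad\square$$

**Theorem 4.2.** On every instance, the above rule is a deterministic, monotone, conic method with

$$T\le C(\kappa^2/\sqrt I+\kappa).$$

Every instance also has a single-exchange run satisfying such a bound.

**Proof.** It suffices to add the angles $\angle(g,g^+)$ over all exchanges. Cut the execution after each jump into epochs. Let $\bar D$ be the value of $D$ that triggers the closing jump of an epoch, or 1 if there is no such jump. After each exchange of the epoch, $D\le\bar D$. By (6),

$$\angle(g,g^+)\le\frac{2\pi}{I\|g^+\|}\le\frac{2\pi\bar D}{Ie^+},\tag{7}$$

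where $e^+$ is the new value of $e$.

The first refresh of an epoch contributes at most $8\pi\bar D/\epsilon$. In a descent, Proposition 4.1 bounds $\sum1/\|g^+\|$ by $4I$ times its last term. A descent with value $F$ thus contributes at most $16\pi\bar D/F$, and the following refresh at most $4\pi\bar D/F$. The values $F$ in an epoch exceed $\epsilon$, and each is at most $7/8$ of the preceding one. Hence the epoch is finite and contributes at most $168\pi\bar D/\epsilon$.

By (3), the closing jump reduces the squared distance to $\lambda^*$ by at least

$$\Delta=(1-\epsilon/(4e))\bar D^2.$$

If $e\ge\epsilon/2$ before the jump, then $\Delta\ge\bar D^2/2$. Otherwise, the jump interrupts the refresh that follows the previous jump, after some number $t$ of exchanges. Since the largest gains come first, $e\ge\epsilon/4+3t\epsilon/(4I)$. Then $\Delta\ge3t\bar D^2/(4I)$, while by (7) the epoch contributes at most $8\pi t\bar D/(I\epsilon)$.

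In both cases, the contribution is at most $336\pi\Delta/(\epsilon D_0)$, and $\Delta\ge D_0^2/(2I)$. The numbers $\Delta$ sum to at most 1. The rule therefore stops, and the sum of the angles is at most

$$336\pi/(\epsilon D_0)+168\pi/\epsilon=2016\pi\kappa^2/\sqrt I+168\pi\kappa.$$

To obtain a run in the exact sense of (4)–(5), execute the rule with accuracy $\epsilon/2$ and merge consecutive moves that use the same $x$. Insert a small positive step wherever two exchanges occur at the same point. The finitely many strict inequalities in (4)–(5) persist by continuity, the final error stays below $\epsilon$, and the sequence of directions is unchanged. □

**Corollary 4.1.** For every $I$, some deterministic, monotone, conic method has $T\le C\kappa$ on every instance.

**Proof.** Regard $L$ as the sum of $I'=\lceil\kappa^2\rceil$ copies of $L/I'$. Solving the original subproblems solves every copy, so Theorem 4.2 applies with $I'$ in place of $I$. □

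## 5. Lower Bounds for Modified and General Methods

**5.1. Deterministic Methods.** No deterministic choice of positive stepsizes or nonnegative deflection coefficients improves on Corollary 4.1. The proof builds the instance during the run, as in Ref. 10, but tilts each new piece against the current direction.

**Theorem 5.1.** Let $\kappa$ be sufficiently large and $I$ arbitrary. Every deterministic method that is monotone or conic has $T\ge c\kappa$ on some instance with $m\le\kappa^2$.

**Proof.** Put

$$m=N=\lfloor\kappa^2/144\rfloor,\qquad\sigma=1/(6\sqrt N),\qquad h_j=(3-j/N)\epsilon,$$

and let $v_1,\ldots,v_N$ be the coordinate vectors. The method is answered according to $\max\{0,\ell_1,\ldots,\ell_j\}$. The piece

$$\ell_j(\lambda)=h_j-n_j^T(\lambda-\mu_j)/2$$

is introduced at a visited point $\mu_j$, beginning with $n_1=v_1$ and $\mu_1=0$.

Suppose that $j<N$ pieces exist and that the method arrives, along a unit direction $d$ in the cone of $n_1,\ldots,n_j$, at a point where all the pieces are below $h_j$. Call this point $\mu_{j+1}$. Take $u$ from Proposition 3.3(b) for $B=[n_1,\ldots,n_j]$. Before answering, add the piece with

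$$n_{j+1}=v_{j+1}-\sigma u.$$

Three facts are verified together by induction.

(i) Each intermediate function is an instance. The columns of $B$ lie in the span of $v_1,\ldots,v_j$, and $B$ differs from $[v_1,\ldots,v_j]$ by at most $3\sigma\sqrt N=1/2$ in norm. Its singular values thus lie in $[1/2,3/2]$. The equations $n_i^T\lambda=6\epsilon$, $i\le j$, have a solution of norm at most $12\epsilon\sqrt N\le1$. All pieces are nonpositive there, because $n_i^T\mu_i\le0$.

(ii) Earlier answers remain valid. For an earlier point $\lambda^k$, the vector $\mu_{j+1}-\lambda^k$ lies in the cone, so $\ell_{j+1}(\lambda^k)\le h_{j+1}$. The value reported at $\lambda^k$ was at least $h_j>h_{j+1}$.

(iii) Every step lies in the current cone. For a conic method, this is the definition. For a monotone method, it follows from (i), (ii), and Proposition 3.3(a).

If the method never stops, $T=\infty$ on the last instance constructed. Otherwise, all $N$ pieces are introduced, since until then every reported value is at least $2\epsilon$. After $\ell_{j+1}$ is introduced, it must fall below $h_{j+1}$ by the next introduction or the stop. Some step $d'$ in that interval therefore has $n_{j+1}^Td'>0$. On the other hand, $n_{j+1}^Td=-\sigma$ and $\|n_{j+1}\|\le2$. Hence $\angle(d,d')\ge\sigma/2$. These angles are accumulated over disjoint sets of vertices, so $T\ge(N-1)\sigma/2\ge c\kappa$. □

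**5.2. Randomized Methods.** Against a randomized method, the instance must be fixed in advance. The idea is to use random pieces and to show that each one is likely to produce a substantial kink along the trajectory. Proposition 3.2(b) then converts the kinks into turning. The identity (8) below is an elementary first-passage form of the Rice formula (compare Ref. 15).

Fix a polygon $\lambda(t)$, $0\le t\le\Lambda$, parametrized by arc length, with $\lambda(0)=0$ and turning $T$. Fix also a continuous function $\psi$ with finitely many affine pieces. Let $\xi\in\mathbb R$ and $w\in\mathbb R^m$ be independent and standard Gaussian, and put

$$Y(t)=w^T\lambda(t)-\psi(t).$$

Let $\tau$ be the first $t$ with $\xi+Y(t)\ge0$, and let $\mathcal C$ be the event that $\tau$ exists and is positive. On $\mathcal C$, almost surely, $\tau$ is neither a vertex nor a breakpoint of $\psi$, and the slope $y=Y'(\tau)$ is positive.

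**Proposition 5.1.** Let $0<\gamma\le1$.

(a) $P(\mathcal C,\ y\le\gamma,\ \|\lambda(\tau)\|\le3)\le\gamma^2(1+T)$.

(b) Suppose that $\|\lambda(t)\|\le2$ throughout and that all directions lie in a cone as in Proposition 3.3(b). Then, for $K\ge1$,

$$P(\mathcal C,\ y\le\gamma)\le30\gamma K+9(1+T)\exp(-K^2/18).$$

**Proof.** Call $t>0$ a record if $Y(t)>Y(s)$ for all $s<t$. For fixed $w$, the records form finitely many intervals, which $Y$ maps bijectively onto $(Y(0),\max Y]$. Let $\varphi$ be the standard Gaussian density. For every measurable $\Phi\ge0$, the substitution $\xi=-Y(t)$ gives

$$E[\Phi(\tau,w)1_{\mathcal C}]=\int_0^\Lambda E\big[\Phi(t,w)\,Y'(t)\,\varphi(Y(t))\,1_{\{t\text{ record}\}}\big]\,dt.\tag{8}$$

(a) For fixed $t$, the slope $Y'(t)$ is Gaussian with variance 1. Restricted to $Y'(t)\le\gamma$, the integrand in (8) is thus at most $\varphi(0)^2\gamma^2/2=\gamma^2/(4\pi)$. By Proposition 3.2(a), the relevant times have measure at most $12(1+T)$.

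(b) Fix $t$, and let $u=u_t$ be given by Proposition 3.3(b) for the direction $\lambda'(t)$. Then $\theta=u^T\lambda(t)$ lies in $[0,6]$. Let $A_t$ be the set of $w$ for which

$$t\text{ is a record},\qquad Y'(t)\le\gamma,\qquad u^Tw\le K,\qquad Y(t)\le K.$$

Replace $w\in A_t$ by $w+au$, where $a=1/(10K)$. Since $u^T(\lambda(s)-\lambda(t))\le0$ for $s<t$, the time $t$ remains a record, and its slope becomes at least $a$. The product of $\varphi(Y(t))$ and the density of $w$ is multiplied by

$$\exp\big[-a(u^Tw+\theta Y(t))-a^2(\|u\|^2+\theta^2)/2\big]\ge\exp(-7aK-45a^2/2)\ge1/3.$$

Consequently,

$$E[Y'\varphi(Y)1_{\{t\text{ record}\}}]\ge\frac a3E[\varphi(Y)1_{A_t}]\ge\frac a{3\gamma}E[Y'\varphi(Y)1_{A_t}].$$

By (8), the left side integrates to at most 1. Hence $P(\mathcal C,\ w\in A_\tau)\le3\gamma/a=30\gamma K$.

Two cases remain. The event $Y(\tau)=-\xi>K$ has probability at most $\exp(-K^2/2)$. By (8) and $\|u_t\|\le3$, the event that $y\le\gamma$ and $u_\tau^Tw>K$ has probability at most $\Lambda\exp(-K^2/18)$. Finally, $\Lambda\le8(1+T)$ by Proposition 3.2(a). □

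**Theorem 5.2.** Let $\kappa$ be sufficiently large and $I$ arbitrary.

(a) Every randomized method has $E[T]\ge c\kappa^{2/3}$ on some instance with $m\le\kappa^2$.

(b) Every randomized monotone method has $E[T]\ge c\kappa/\sqrt{\ln\kappa}$ on some instance with $m\le\kappa^2$.

**Proof.** Put $m=\lfloor\kappa^2/36\rfloor$ and $N=\lfloor m/64\rfloor$. Let $\bar T$ be the supremum of $E[T]$ over the instances with these $m$ and $I$. It suffices to bound $\bar T$ from below, and it may be assumed that $\bar T\le\kappa$.

With independent standard Gaussian $\xi_j$ and $w_j$, define

$$\ell_j(\lambda)=\epsilon(2+\xi_j+w_j^T\lambda),\qquad f=\max\{0,S,\ell_1,\ldots,\ell_N\}.$$

For (b), take $S=0$. For (a), take $S(\lambda)=\max_{v\in V}v^T\lambda-1$, where $V$ is a finite set of unit vectors such that $S(\lambda)\ge\frac34\|\lambda\|-1$.

Let $\mathcal E$ be the event that $\sum_j\xi_j^2\le4N$ and that the singular values of $[w_1,\ldots,w_N]$ lie in $[\sqrt m/2,3\sqrt m/2]$. The singular values of an $m\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$ (Ref. 16, Theorem II.13). Together with the Chebyshev inequality, this gives $P(\mathcal E)\to1$ as $\kappa\to\infty$.

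On $\mathcal E$, the $\ell_j$ have gradients of norm at most $1/4$ and a common zero of norm at most $4\sqrt N/(\sqrt m/2)\le1$. Thus $f$ is an instance of the form (1), and $\ell_j(\lambda)\le(\|\lambda\|+1)/4$. In case (a), it follows that

$$\ell_j(\lambda)<S(\lambda)\qquad\text{for }\|\lambda\|>3.\tag{9}$$

Let $f_j$ be obtained by deleting option $j$, with the other labels unchanged. Let $\mathcal E_j\supset\mathcal E$ be the event that the remaining pieces satisfy the same bounds. On $\mathcal E_j$, run the method on the instance $f_j$ with the same random seed. The run stops almost surely, and its polygon is independent of $(\xi_j,w_j)$. Conditionally on this run and the remaining pieces, Proposition 5.1 applies with

$$\psi(t)=f_j(\lambda(t))/\epsilon-2.$$

Denote the resulting quantities by $\mathcal C_j,\tau_j,y_j$. Since $\psi(\Lambda)\le-1$, the deleted piece exceeds $f_j$ at the last point with conditional probability at least $1/2$. By symmetry, $P(\ell_j(0)\ge f_j(0))\le1/N$. Therefore,

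$$P(\mathcal E\cap\mathcal C_j)\ge1/2-o(1).$$

On $\mathcal E\cap\mathcal C_j$, the runs on $f$ and on $f_j$ receive the same answers at all vertices before $\tau_j$. They thus share the segment containing $\lambda(\tau_j)$, and the slope of $f$ along it jumps by $\epsilon y_j$. Just after $\tau_j$, the piece $\ell_j$ is the unique largest one, so different $j$ give different kinks. Proposition 3.2(b) now yields

$$\bar T+2\ge\epsilon\gamma N\,(1/2-o(1)-p_\gamma),\qquad p_\gamma=\max_jP(\mathcal E\cap\mathcal C_j,\ y_j\le\gamma).\tag{10}$$

In case (a), relation (9) and Proposition 5.1(a) give $p_\gamma\le\gamma^2(1+\bar T)$. Take $\gamma=1/(2\sqrt{1+\bar T})$. Since $\epsilon N\ge c\kappa$, (10) implies $(\bar T+2)^{3/2}\ge c\kappa$.

In case (b), monotonicity keeps the run on $f_j$ in the ball of radius 2. By Proposition 3.3(a), its directions lie in the cone of the $-w_i$, $i\ne j$, which satisfies the singular value condition on $\mathcal E_j$. Proposition 5.1(b), with $K=6\sqrt{\ln\kappa}$ and $\gamma=1/(120K)$, gives $p_\gamma\le1/4+9(1+\kappa)/\kappa^2$. Then (10) implies $\bar T+2\ge c\kappa/\sqrt{\ln\kappa}$. □

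## 6. Sweep Method

A deterministic method attaining the bound of Theorem 5.2(a) is developed next. It travels repeatedly along a nearly straight chain of points and bends the chain slightly on each trip. Projection onto cuts and averaging toward the projected point are taken from level methods (Refs. 17–18). All visited points lie in the unit ball $\mathbb B$, on which $f\le2$.

**6.1. Phases and Attempts.** A visit supplies a *cut*, namely an affine 1-Lipschitz function $\ell\le f$ that equals $f$ at the visited point. A *phase* starts from a visited point $o$ with $F=f(o)>\epsilon$, and seeks a point with $f\le7F/8$. Some cuts are *retained*, beginning with the one at $o$. Let $q$ be the projection of $o$ onto

$$\{\lambda\in\mathbb B:\ell(\lambda)\le0\text{ for all retained }\ell\}.$$

This set contains an optimum, and $F\le\|q-o\|\le2$.

A phase consists of *attempts*. An attempt fixes $\rho=\|q-o\|$ and $u=(q-o)/\rho$ at their current values. It is abandoned, and a new one begins, as soon as $\|q-o\|>2\rho$. Call $u^T(\lambda-o)$ the *height* of $\lambda$, and put $Q=\{\lambda\in\mathbb B:\|\lambda-o\|\le2\rho\}$.

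By the projection property, the height of $q$ stays in $[\rho,2\rho]$ during the attempt. For $t\in[\rho/2,\rho]$, the point

$$z(t)=o+t\,\frac{q-o}{u^T(q-o)}\in Q$$

has height $t$ and lies at least a quarter of the way from $o$ to $q$. Since $\ell(o)\le F$ for every cut,

$$\ell(z(t))>3F/4+H/8\quad\text{implies}\quad\ell(q)>H/8,\qquad H>0.\tag{11}$$

Retaining such a cut moves $q$ to a point $q^+$ at distance more than $H/8$. Moreover,

$$\|q^+-o\|^2\ge\|q-o\|^2+\|q^+-q\|^2.$$

Consider the cuts retained under (11) for a fixed $H$ in one attempt, excluding a cut that ends the attempt. Their squared displacements sum to at most $3\rho^2$. Hence there are at most $192\rho^2/H^2$ of them, and

$$\sum\|q^+-q\|\le24\rho^2/H.\tag{12}$$

Each changes $z(t)$ by at most $t(1/\rho+2\rho/\rho^2)\|q^+-q\|\le3\|q^+-q\|$.

**6.2. Sweeps.** A *stage* has parameters $0<H\le4\rho$ and an integer $\nu\ge3$. It starts from two points of $Q$ with $f\le3F/4+H$, whose heights lie in $[\rho/2,\rho]$ and differ by at least $\rho/4$. Put

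$$n_0=\lceil6+(\rho/H)^{1/3}\rceil,\quad n=\nu n_0,\quad\eta=36/n_0^2,\quad M=\lceil3/\eta\rceil,\quad K=\lceil6144\rho^2/H^3\rceil.$$

**Step 0. Initialize.** Place equally spaced nodes $y_0,\ldots,y_n$ on the segment between the two points, in order of increasing height. Their heights $t_i$ have spacing $r\ge\rho/(4n)$.

**Step 1. Sweep.** Repeat the following $M$ times: move to $y_0$, and perform Step 2 for $i=1,\ldots,n-1$.

**Step 2. Travel One Leg.** Start at $p=y_{i-1}$. For $j=0,\ldots,K-1$, set

$$\hat y=(1-\eta)y_{i+1}+\eta z(t_{i+1}),\qquad p\leftarrow p+(\hat y-p)/(2K-j),$$

and visit $p$. If its cut has $\ell(z(t_{i+1}))>3F/4+H/8$, retain it and update $q$. After the $K$ moves, replace $y_i$ by $p$.

Every move in a leg gains height $r/K$. Thus the nodes keep their heights, and $\hat y$ is always at least $r$ higher than $p$. All points remain in $Q$.

**Proposition 6.1.** The turning within a stage is at most $C\nu^2(\rho/H)^{2/3}$. Unless the attempt is abandoned, the final nodes $y_{n_0}$ and $y_{n-n_0}$ satisfy $f\le3F/4+H/2$.

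**Proof.** The values are considered first. Let $\ell$ be the cut at the new point $p^+$, and let $\mu=1/(2K-j)\le1/K$. Then

$$f(p^+)=\ell(p^+)\le(1-\mu)f(p)+\mu\big[(1-\eta)f(y_{i+1})+\eta\ell(z(t_{i+1}))\big].$$

Here $\ell(z(t_{i+1}))\le3F/4+H/8$ unless the cut is retained, and it is at most 2 in any case. By the choice of $K$, retained cuts add at most $\eta H/16$ in a leg. The product of the factors $1-\mu$ over a leg is $1/2$. Therefore, the numbers $\omega_i=(f(y_i)-3F/4-H/4)/H$ satisfy

$$\omega_i^{\rm new}\le\tfrac12\big[\omega_{i-1}+(1-\eta)\omega_{i+1}\big].\tag{13}$$

Initially, $\omega_i\le1$ by convexity. Let $\beta=1-3/n_0\ge1/2$. Since $\eta=4(1-\beta)^2$,

$$\beta^{-1}+(1-\eta)\beta\le2,\qquad\beta+(1-\eta)\beta^{-1}\le2.$$

Induction over the legs, using (13), shows that after $l$ sweeps

$$\omega_i\le\beta^i+\beta^{n-i}+(1-\eta)^l.$$

For $l=M$ and $i\in\{n_0,n-n_0\}$, the right side is at most $3\exp(-3)<1/4$. This proves the claim on the values.

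The turning has three sources.

(i) Returns to $y_0$ contribute at most $2\pi M\le Cn_0^2$.

(ii) Within a leg, the direction changes only when $\hat y$ does. By (6) and (12), these changes contribute at most $72\pi\eta\rho^2/(Hr)\le C\nu\rho/(n_0H)$ over the stage.

(iii) The direction changes between consecutive legs. At the start of leg $i$, put $\bar y=(y_{i-1}+y_{i+1})/2$ and $\delta=\|y_i-\bar y\|$. The set $Q$ has diameter at most $4\rho$. The incoming direction is therefore that of a vector within $4\eta\rho$ of $y_i-y_{i-1}$. The outgoing direction is that of $(\hat y-y_{i-1})/2$, which is within $2\eta\rho$ of $\bar y-y_{i-1}$. Both vectors have norm at least $r$, so their angle is at most $\pi(\delta+6\eta\rho)/r$.

To add the numbers $\delta$, consider the energy $\sum_i\|y_{i+1}-y_i\|^2$. The new node $y_i$ is the midpoint of $y_{i-1}$ and a convex combination of the targets $\hat y$, so it is within $2\eta\rho$ of $\bar y$. A completed leg thus changes the energy by at most $2(2\eta\rho)^2-2\delta^2$. The initial energy is the least possible for the fixed endpoints. Hence the mean of $\delta^2$ over the completed legs is at most $(2\eta\rho)^2$, and the mean of $\delta$ is at most $2\eta\rho$. Allowing $\pi$ for a leg that is cut short, source (iii) contributes at most

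$$\pi+8\pi Mn\eta\rho/r\le\pi+128\pi n^2.$$

Since $\rho/H\ge1/4$, the number $n_0$ has order $(\rho/H)^{1/3}$. Each source is thus at most $C\nu^2(\rho/H)^{2/3}$. □

Chaining the stages gives the following theorem.

**Theorem 6.1.** There is a deterministic method with $T\le C\kappa^{2/3}$ on every instance.

**Proof.** In an attempt, put $H_s=2^sF/8$, and let $\bar s$ be the least index with $H_{\bar s}\ge2\rho$. Then $\bar s\ge1$ and $H_{\bar s}<4\rho$. The initial points $z(\rho/2)$ and $z(\rho)$ satisfy

$$f\le F+\rho\le3F/4+H_{\bar s}.$$

Starting from them, perform stages $s=\bar s,\ldots,1$, with $H=H_s$ and $\nu=8s^2$. Each stage passes its nodes $y_{n_0}$ and $y_{n-n_0}$ to the next. This multiplies the difference of heights by $1-1/(4s^2)$. Since $\sum_s1/(4s^2)<1/2$, the difference stays above $\rho/4$, and Proposition 6.1 applies throughout. An attempt that is not abandoned produces a visited point with $f\le3F/4+H_0=7F/8$, from which the next phase starts.

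Joining two stages costs at most $2\pi$, which is absorbed in the bound of Proposition 6.1. An attempt therefore turns by at most

$$C\sum_{s\ge1}s^4\big(\rho/(2^sF)\big)^{2/3}\le C(\rho/F)^{2/3}.$$

The value $\rho\le2$ more than doubles from one attempt to the next, so a phase is finite and turns by at most $CF^{-2/3}$. The values $F>\epsilon$ decrease geometrically from phase to phase. The total is thus at most $C\epsilon^{-2/3}$. □

## 7. Conclusions

In the equality-constrained model with known optimal dual value and unrestricted dimension, the smoothing effect of surrogate directions has a definite size. Changing one subproblem solution at a time can reduce the worst-case total turning of the subgradient method by a factor of order $\min(\sqrt I,\kappa)$, and by no more. For $I\ge\kappa^2$, this is optimal among deterministic methods that approach every optimum step by step. Giving up that property lowers the turning from order $\kappa$ to order $\kappa^{2/3}$, which randomization cannot improve.

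The methods given here solve many subproblems and serve to show that the lower bounds are sharp; no claim is made about their practical speed. The factor $\sqrt{\ln\kappa}$ for randomized monotone methods remains open. So does the exact dependence on $I<\kappa^2$ for black-box surrogate runs that change several subproblems at once.
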